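\documentclass[aps,pre,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oN}{\overline{\mathcal{N}}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Range of Poissonian level fluctuations in the Richardson-Gaudin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rational Richardson-Gaudin Hamiltonian of $L$ spins $1/2$ with Gaussian coefficients has $N=\binom{L}{L/2}$ levels at zero magnetization, but it contains only $L$ random numbers. We ask over how many consecutive levels one such spectrum can imitate independent spacings. We take any fixed nonzero pairing strength, roughly equidistant inhomogeneities, and a polynomial unfolding of suitably growing degree. We prove that, as $L\to\infty$, the $\delta_n$ statistic of a randomly placed block of $n$ bulk levels converges in distribution to a Brownian motion whenever $1\ll n\le Ne^{-\sqrt L\ln^2L}$. This holds within a single typical spectrum, and the number variance does not saturate in this range. The statement is false without the interaction. The proof rests on a property of the joint eigenvalues of the conserved charges: no four of them form a parallelogram, and only $N^{2+o(1)}$ quadruples are nearly coplanar. We also obtain non-degenerate gaps and the exponential law for the late-time form factor.
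\end{abstract}

\maketitle

\section{Introduction}

Since the work of Berry and Tabor \cite{BT}, Poissonian level fluctuations have been the standard signature of quantum integrability. They cannot extend over arbitrary distances. In semiclassical systems the number variance saturates on a scale fixed by the shortest periodic orbit \cite{Berry}; near the $N$-th level of an integrable billiard, this happens after about $\sqrt N$ levels. For many-body systems without a classical analogue no such estimate is available.

Corps and Rela\~no \cite{CR} approached long-range correlations in these systems through the $\delta_n$ statistic \cite{Relano}, which is a random walk when the spacings are independent. They showed that unfolding forbids global independence if the Hilbert space is finite. They also showed that normalizing the mean spacing exactly, which they call \emph{re-unfolding}, halves the power-spectrum of $\delta_n$ (see Ref.~\cite{RK} for the related case of random diagonal matrices). Their formulas, derived for independent spacings, agree with numerics on the rational Richardson-Gaudin model \cite{DES} with $L=16$ spins. Two side remarks of theirs are our starting point. They considered a Berry-like saturation and set it aside for lack of periodic orbits. They also noted that their ensemble has only $L$ random parameters for $N\gg L$ levels.

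A question then suggests itself: \emph{over how many levels can a spectrum built from $L$ random numbers sustain a random walk?} Short-range Poissonian behavior has been tested numerically for this model \cite{RDGR} and for integrable matrices \cite{SSY}. It has been proved for sums of independent random fields \cite{BCMN} and, at the level of pair correlations, for certain quadratic spectra \cite{Marklof} and the three-particle Sutherland model \cite{Lutsko}. Gaussian counting fluctuations are known for smoothed lattice point counts in slowly shrinking annuli \cite{HR}. None of these results reaches exponentially many levels of an interacting system.

Our main result is that, for any fixed pairing strength $g\neq0$, the walk lasts for $N^{1-o(1)}$ steps. We work at zero magnetization, with Gaussian coefficients and a class of inhomogeneities containing that of Ref.~\cite{CR}, and we unfold with a polynomial whose degree grows with $L$. Then, on randomly placed bulk blocks of $1\ll n\le Ne^{-\sqrt L\ln^2L}$ levels, the $\delta_n$ statistic converges in distribution to a Brownian motion. No ensemble average is needed. At $g=0$, by contrast, the number variance of a typical spectrum stays below $N^{0.7}$.

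The difference is geometric. At $g=0$ the joint eigenvalues of the conserved charges are vertices of a cube, and they form $N^{2.58\ldots}$ parallelograms. We show that any $g\ne0$ destroys all of them and leaves only $N^{2+o(1)}$ nearly coplanar quadruples. This controls four-level correlations, much as additive energy controls pair correlations in metric number theory \cite{ALL}. A Gaussian integration by parts, in the manner of Refs.~\cite{Meckes,NP}, turns this information into a limit theorem. The same tools show that the late-time form factor is exponentially distributed. This was recently observed numerically in another interacting integrable model \cite{MMF}, whereas free fermions behave differently \cite{MMF,COH}.

Section \ref{stat} defines the statistics and Sec.~\ref{model} the model. The geometric results are in Sec.~\ref{breaking}, and the limit theorems in Sec.~\ref{main}. Their scope is discussed in Sec.~\ref{disc}, and Sec.~\ref{concl} concludes. The longer proofs occupy Appendices \ref{appA}--\ref{appD}.

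\section{Spectral statistics}\label{stat}

Let $\cN(E)$ be the number of levels not exceeding $E$. Its smooth part $\oN$ is the polynomial of degree at most $D$ that minimizes $\int_J(\cN-\oN)^2dE$ on a fitting interval $J$. The fluctuating part is $\tN:=\cN-\oN$.

Given an energy $E_0$, let $E_{(1)}<\dots<E_{(n+1)}$ be the first $n+1$ levels above it, and let $\varepsilon_j:=\oN(E_{(j)})$ be the unfolded levels. We reserve $n$ for the length of this \emph{block} and use $j$ as the running index. The statistic and its re-unfolded version are
\begin{equation}
\delta_j:=\varepsilon_{j+1}-\varepsilon_1-j,\qquad
\widetilde\delta_j:=n\,\frac{\varepsilon_{j+1}-\varepsilon_1}{\varepsilon_{n+1}-\varepsilon_1}-j,\qquad 0\le j\le n .
\end{equation}
We interpolate linearly between integers, and set both to zero if they are undefined. The power-spectrum is
\begin{equation}
P_k^\delta:=\Big|\frac1{\sqrt n}\sum_{j=1}^n\delta_je^{-i\omega_kj}\Big|^2,\qquad \omega_k:=2\pi k/n .
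\end{equation}

Our spectra depend on a random vector $\alpha$, and $E_0$ is random and independent of $\alpha$. We write $\langle\cdot\rangle$ for the average over $E_0$ at fixed $\alpha$, and $\Ex$ for the average over everything. A random object $U_L$ converges to $U$ \emph{in a typical spectrum} if $\langle\Psi(U_L)\rangle\to\Ex\Psi(U)$ in probability for every bounded continuous $\Psi$. This implies ordinary convergence in distribution.

\section{The Richardson-Gaudin model}\label{model}

\subsection{The model}

For even $L$, consider the commuting charges and the Hamiltonian
\begin{equation}
R_i:=\frac{\sigma_i^z}2+\frac g2\sum_{j\ne i}\frac{\vec\sigma_i\cdot\vec\sigma_j}{\mu_i-\mu_j},\qquad
\mathcal H:=\sum_{i=1}^L\alpha_iR_i ,
\end{equation}
where the $\alpha_i$ are independent standard Gaussians. Unless stated otherwise, $g\neq0$ and $K\ge1$ are fixed, and
\begin{equation}\label{mu}
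0<\mu_1<\dots<\mu_L\le KL,\qquad \mu_{i+1}-\mu_i\ge1 .
\end{equation}
Reference \cite{CR} uses $g=1$ and $\mu_i=i$. As there, we restrict to the sector $\sum_i\sigma_i^z=0$, of dimension $N=\binom L{L/2}$. The letters $c,C$ denote positive constants independent of $L$, which may change from line to line, and $L$ is taken large.

Let $r_1,\dots,r_N\in\Rr^L$ be the joint eigenvalues of $(R_1,\dots,R_L)$. The levels are $E_a=\alpha\cdot r_a$, and the components of each $r_a$ add up to zero. Put $A_{ij}:=g/(\mu_i-\mu_j)$ and $A_{ii}:=0$. The only consequence of integrability that we need, besides commutativity, is the operator identity $R_i^2=\sum_jA_{ij}R_j+\kappa_i$; see Ref.~\cite{Links} and Eq.~(40) of Ref.~\cite{DF}. It gives
\begin{equation}\label{quad}
r_{a,i}^2=(Ar_a)_i+\kappa_i,\qquad \kappa_i:=\frac14+\frac34\sum_jA_{ij}^2 .
\end{equation}
We set $\kappa:=\sum_i\kappa_i$, so that $L/4\le\kappa\le CL$. The width of the spectrum is of order $\sqrt\kappa$.

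\subsection{Preliminary estimates}

\textbf{Lemma 1.} For $a\ne b$, $\sum_i|r_{a,i}-r_{b,i}|\ge|g|/(16KL)$. In particular, $|r_a-r_b|\ge d_0:=cL^{-3/2}$.

\textit{Proof.} See Appendix \ref{appA}.

Simplicity of the joint spectrum is well known \cite{Links}, and an inverse polynomial separation was conjectured on numerical grounds in Ref.~\cite{Lutz}. Here it is only a tool.

It is convenient to append a constant coordinate, $x_a:=(r_a,-1/\sqrt2)\in\Rr^{L+1}$.

\textbf{Lemma 2.} (i) $c\sqrt L\le|x_a|\le C\sqrt L$.

(ii) For distinct $a_1,a_2,a_3$ and all $t\in\Rr^3$, $|\sum_lt_lx_{a_l}|\ge cL^{-4}|t|$.

(iii) Call a pair $(a,b)$ \emph{typical} if the Gram matrix of $x_a,x_b$ differs from $\kappa\,\mathrm{Id}$ by at most $CL^{2/3}$. All but $CN^2e^{-cL^{1/6}}$ pairs are typical.

\textit{Proof.} Summing Eq.~\eqref{quad} over $i$ gives $|r_a|^2=\kappa+p\cdot r_a$ with $p:=A^T\mathbf 1$. Hilbert's inequality \cite{MV} states that $\|A\|\le\pi|g|$ when the gaps between the $\mu_i$ are at least one. Thus $|p|\le C\sqrt L$, and (i) follows.

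The same identity places all the $r_a$ on a sphere of radius at most $C\sqrt L$. A height of a triangle is the product of the two adjacent sides divided by the circumdiameter. Hence each $r_a$ is at distance at least $cL^{-7/2}$ from the line through any two others. Now let $|t|=1$, with $|t_1|\ge1/\sqrt3$ say, and let $\sigma:=|\sum_lt_lx_{a_l}|$. Then $|\sum_lt_l|\le\sqrt2\sigma$. Changing $t_2$ by this amount, we get coefficients of zero sum with $|\sum_lt_lr_{a_l}|\le C\sqrt L\sigma$. The left side is at least $|t_1|$ times a height, which proves (ii).

For (iii) we use hypercontractivity \cite{MO}. If a Hermitian operator $O$ on qubits is a sum of terms acting on at most two sites, its normalized Schatten norms obey $\|O\|_q\le(q-1)\|O\|_2$ for $q\ge2$. For a unit vector $v$, orthogonality of Pauli strings gives
\begin{equation}
\Big\|\sum_iv_iR_i\Big\|_2^2=\frac14+\frac34\sum_{i<j}A_{ij}^2(v_i-v_j)^2\le C .
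\end{equation}
Markov's inequality with $q=cL^{1/6}$, together with $2^L\le(L+1)N$, shows that $|v\cdot r_b|\le L^{1/6}$ for all but $CNe^{-cL^{1/6}}$ indices $b$. It remains to take $v$ parallel to $p$ and to each $r_a$. \done

\section{Breaking of additive relations}\label{breaking}

At $g=0$, flipping two disjoint groups of spins changes the charges additively and produces a parallelogram. The interaction leaves none.

\textbf{Theorem 1.} Let $g\ne0$, and let the $\mu_i$ be any distinct real numbers. If $r_a+r_b=r_{a'}+r_{b'}$, then $\{r_a,r_b\}=\{r_{a'},r_{b'}\}$.

\textit{Proof.} By Eq.~\eqref{quad}, also $r_{a,i}^2+r_{b,i}^2=r_{a',i}^2+r_{b',i}^2$ for every $i$. Hence $r_{a,i}$ equals $r_{a',i}$ or $r_{b',i}$. In other words, $u:=r_a-r_{a'}$ and $v:=r_a-r_{b'}$ have disjoint supports.

Suppose that $u$ has $q\ge1$ nonzero components. Equation \eqref{quad} gives $(r_{a,i}+r_{a',i})u_i=(Au)_i$. Therefore the rational function $\sum_ju_j/(z-\mu_j)$ vanishes at each of the $L-q$ points $\mu_i$ with $u_i=0$. It has at most $q-1$ zeros, so $q>L/2$. The same applies to $v$. Two such supports cannot be disjoint, so $u=0$ or $v=0$. \done

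\textbf{Corollary 1.} For almost every $\alpha$, the gaps $E_a-E_b$, $a\ne b$, are all different.

\textit{Proof.} By Lemma 1 and Theorem 1, the vectors $r_a-r_b$ are all different. \done

This is the lowest no-resonance condition, which is usually assumed in studies of equilibration \cite{RP}. For level statistics we need more. The relations that matter have arbitrary real coefficients, and they hold only to finite precision.

\textbf{Theorem 2.} There are constants $C_1,C_2$ with the following property. Let $\eta:=L^{-C_1\sqrt L}$, and call four distinct indices \emph{flat} if $|\sum_{l=1}^4t_lx_{a_l}|\le\eta$ for some unit vector $t\in\Rr^4$. Then there are at most $N^2L^{C_2\sqrt L}$ flat quadruples.

\textit{Proof.} See Appendix \ref{appB}.

The counting of zeros in Theorem 1 is not stable, because Cauchy matrices can be exponentially ill-conditioned. Instead, we show that two points of a flat quadruple force the third to solve a \emph{linear} system, and that this system has only $O(\sqrt L)$ very small singular values.

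\section{The random walk}\label{main}

\subsection{Main result}

Fix $\xi\in\Rr$, which selects a position in the bulk. Let $E_0$ be Gaussian with mean $\xi\sqrt\kappa$ and variance one, and put
\begin{equation}
\rho:=\frac{Ne^{-\xi^2/2}}{\sqrt{2\pi\kappa}},\qquad J:=[-L,L].
\end{equation}
The number variance of a single spectrum is
\begin{equation}
\Sigma^2(n):=\big\langle[\tN(E_0+n/\rho)-\tN(E_0)]^2\,\mathbf 1_{|E_0|\le L/2}\big\rangle .
\end{equation}
The indicator only keeps the window inside the fitting interval.

\textbf{Theorem 3.} Let $g\ne0$, assume Eq.~\eqref{mu}, and let $L^5\le D\le e^{\sqrt L}$. Suppose that $L\to\infty$ and
\begin{equation}\label{range}
n\to\infty,\qquad n\le Ne^{-\sqrt L\ln^2L}.
\end{equation}
Then:

(i) With probability tending to one the block exists, and $\max_{j\le n+1}|\rho(E_{(j)}-E_0)-j|/n\to0$ in probability.

(ii) In a typical spectrum, the process $(\delta_{ns}/\sqrt n)_{0\le s\le1}$ converges in $C[0,1]$ to a standard Brownian motion $B$.

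(iii) $\Sigma^2(n)/n\to1$ in probability.

\textit{Proof.} See Appendix \ref{appC}.

\subsection{Power-spectrum}

\textbf{Corollary 2.} Under the hypotheses of Theorem 3, and in a typical spectrum, $\widetilde\delta_{ns}/\sqrt n$ converges to the Brownian bridge $B(s)-sB(1)$. Moreover, jointly for finitely many fixed $k\ge1$,
\begin{equation}\label{ps}
4\sin^2(\omega_k/2)P_k^\delta\to|\zeta_k-\zeta_0|^2,\qquad
4\sin^2(\omega_k/2)P_k^{\widetilde\delta}\to|\zeta_k|^2 .
\end{equation}
Here $\zeta_0$ is a standard real Gaussian, the $\zeta_k$ are standard complex Gaussians, and all are independent.

\textit{Proof.} We have $\widetilde\delta_j=(\delta_j-j\delta_n/n)/(1+\delta_n/n)$, which gives the bridge. If a rescaled statistic converges to a process $Y$ with $Y(0)=0$, Riemann sums show that $4\sin^2(\omega_k/2)P_k$ converges to
\begin{equation}\label{riemann}
\Big|2\pi k\int_0^1Y(s)e^{-2\pi iks}ds\Big|^2=\Big|\int_0^1e^{-2\pi iks}dY(s)-Y(1)\Big|^2 .
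\end{equation}
Take $\zeta_k:=\int_0^1e^{-2\pi iks}dB(s)$. \done

The two limits in Eq.~\eqref{ps} have means $2$ and $1$. These are the laws $1/[2\sin^2(\omega_k/2)]$ and $1/[4\sin^2(\omega_k/2)]$ of Ref.~\cite{CR}, obtained now from the Hamiltonian.

In practice one often computes only a block of levels and fits it with a polynomial of low degree. This procedure is covered in a somewhat shorter range.

\textbf{Corollary 3.} Fix $d\ge1$ and $\nu<2d/(2d+1)$, and let $n\to\infty$ with $n\le N^\nu$. Let $\varepsilon'_j$ be the values of the least-squares polynomial of degree $d$ fitted to the points $(E_{(j)},j)$, $1\le j\le n+1$. In a typical spectrum, $(\varepsilon'_j-j)/\sqrt n$, as a function of $s=(j-1)/n$, converges to $Y:=B-\Pi_dB$. Here $\Pi_d$ is the orthogonal projection of $L^2[0,1]$ onto polynomials of degree at most $d$.

\textit{Proof.} Apply Theorem 3 with $D=L^5$. We have $j=\oN(E_{(j)})-\delta_{j-1}+\mathrm{const}$. The Markov and Nikolskii inequalities for polynomials bound the $(d+1)$-th derivative of $\oN$ on $J$ by $NL^C$. On the block, $\oN$ therefore differs from a polynomial of degree $d$ by at most $NL^C(n/N)^{d+1}=o(\sqrt n)$. The fit reproduces that polynomial, so $\varepsilon'_j-j$ is the residual of the fit to $\delta_{j-1}+o(\sqrt n)$. By Theorem 3(i), the rescaled nodes equidistribute in $[0,1]$. Hence the discrete projections are bounded in the maximum norm and converge to $\Pi_d$. \done

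\subsection{Form factor}

Let $Z(t):=\sum_ae^{itE_a}$.

\textbf{Theorem 4.} Let $g\ne0$ and assume Eq.~\eqref{mu}. For almost every $\alpha$, the distribution of $|Z(t)|^2/N$ for $t$ uniform in $[0,t_{\max}]$ has a limit as $t_{\max}\to\infty$, which does not depend on $\alpha$. As $L\to\infty$, this limit converges to the exponential law of mean one.

\textit{Proof.} See Appendix \ref{appD}.

The usual derivation of this law assumes that the levels are rationally independent \cite{MMF}. Here the four-term relations of Theorem 1 suffice.

\section{Discussion}\label{disc}

We first check that the interaction is necessary. At $g=0$,
\begin{equation}
Z(t)=\frac1\pi\int_0^\pi\prod_{i=1}^L2\cos(\theta+t\alpha_i/2)\,d\theta .
\end{equation}
For $|t|\ge L$ the phases $t\alpha_i/2$ are uniform modulo $\pi$, up to a relative error $O(e^{-L^2/2})$ in the density. Jensen's inequality then gives $\Ex|Z(t)|^q\le Cm_q^L$ for $1<q\le2$, where $m_q:=\pi^{-1}\int_0^\pi|2\cos\theta|^qd\theta$. As $q\to1$, $m_q\to4/\pi<2^{0.349}$. Let $\cN_{L^3}$ be the filtered staircase of Appendix \ref{appC}. By the Hausdorff-Young inequality,
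\begin{equation}
\Ex\|\cN-\cN_{L^3}\|_{q/(q-1)}^q\le C\int_{|t|\ge L^3}\frac{\Ex|Z(t)|^q}{|t|^q}\,dt\le Cm_q^L .
\end{equation}
Step 3 of that appendix approximates $\cN_{L^3}$ on $J$ by a polynomial of degree $D$, and this does not use $g\ne0$. Taking $q$ close to one, we obtain $\Sigma^2(n)\le C\int_J\tN^2dE\le N^{0.7}$ with probability tending to one. Thus Theorem 3(iii) fails for free spins when $n\ge N^{0.71}$.

Corollary 3 also produces a drift between the two power-spectra, like the one seen numerically in Ref.~\cite{CR} when fewer levels are kept than were fitted. Map the fitted block onto $[-1,1]$ and keep the central fraction $\lambda$. The Legendre polynomials satisfy $(2l+1)\mathcal P_l=(\mathcal P_{l+1}-\mathcal P_{l-1})'$. An integration by parts therefore gives $Y(\lambda)-Y(-\lambda)=\int_{-1}^1\psi\,dB$, with
\begin{equation}
\psi:=\mathbf 1_{[-\lambda,\lambda]}-\sum_{l\le d,\ l\ \mathrm{odd}}\mathcal P_l(\lambda)(\mathcal P_{l-1}-\mathcal P_{l+1}).
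\end{equation}
By the Riemann-Lebesgue lemma, the mean of the limit \eqref{riemann} for the retained levels tends to $1+(2\lambda)^{-1}\int_{-1}^1\psi^2$ as $k\to\infty$. This prefactor tends to $2$ as $\lambda\to0$. At $\lambda=1$ and even $d$ it equals $1+1/(2d+1)$.

Our results have three limitations. They are asymptotic and give no error bound at $L=16$. The power-spectrum converges in distribution at fixed $k$, and we have not proved convergence of its average. Finally, blocks longer than Eq.~\eqref{range} allows are not covered. Some restriction is unavoidable, by the global constraint of Ref.~\cite{CR}, but we do not know whether the factor $e^{-\sqrt L\ln^2L}$ can be replaced by a power of $1/L$.

\section{Conclusions}\label{concl}

In the interacting Richardson-Gaudin model at zero magnetization, $L$ Gaussian coefficients are enough to make the $\delta_n$ statistic of one spectrum Brownian over $N^{1-o(1)}$ bulk levels. In particular, there is no saturation at any scale $N^\nu$ with $\nu<1$. This is not a consequence of integrability alone, since it fails for free spins. It comes from the quadratic relations among the charges, which for $g\ne0$ exclude all parallelograms, and all but $N^{2+o(1)}$ nearly coplanar quadruples, from the joint spectrum.

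\appendix

\section{Proof of Lemma 1}\label{appA}

We use the standard second-order equation attached to a Gaudin eigenvalue \cite{Sklyanin}. The positivity argument was suggested by Faltings' proof that real projective structures are isolated \cite{Faltings}. We write $\partial=\partial/\partial z$.

\textit{Step 1: a real function for each eigenvalue.} Let $\Omega:=1/(2|g|)$, and consider $y''=V_ay$ in the upper half-plane, with
\begin{equation}
V_a(z):=\Omega^2+\sum_j\Big[\frac3{4(z-\mu_j)^2}+\frac{r_{a,j}/g}{z-\mu_j}\Big].
\end{equation}
The exponents at $\mu_j$ are $-1/2$ and $3/2$. Logarithms are absent if and only if the square of the residue of $V_a$ equals the constant term of its Laurent series, and this is Eq.~\eqref{quad}. So every solution is $(z-\mu_j)^{-1/2}$ times a power series. A solution that is real on one side of $\mu_j$ is purely imaginary on the other.

Since $\sum_jr_{a,j}=0$, we have $V_a=\Omega^2+O(z^{-2})$. The Volterra equations along horizontal rays define Jost solutions $y_\pm\sim e^{\pm\Omega z}$ as $\operatorname{Re}z\to\mp\infty$. They satisfy $y_\pm e^{\mp\Omega z}\to1$ uniformly as $\im z\to\infty$, so they are independent. Because $L$ is even, both are real on $(-\infty,\mu_1)$ and on $(\mu_L,\infty)$. Rescale $y_+$ by a real factor so that $y_+'y_--y_+y_-'=1$, and set $u_a:=\im(y_+\overline{y_-})$. Direct differentiation gives
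\begin{equation}\label{liou}
\partial^2u_a=V_au_a,\qquad u_a\partial\bar\partial u_a-|\partial u_a|^2=-\tfrac14 .
\end{equation}
Near each interval of $\Rr\setminus\{\mu_j\}$,
\begin{equation}\label{cauchy}
u_a(z)=\pm\frac{y_+(z)y_-(\bar z)-y_-(z)y_+(\bar z)}{2i},
\end{equation}
with a sign that depends on the interval but not on $a$. So $u_a$ extends analytically by odd reflection. It vanishes on the interval and has normal derivative $\pm1$ there. The local basis with exponents $3/2$ and $-1/2$ shows that $u_a=O(|z-\mu_j|)$.

\textit{Step 2: $|u_a|\le\im z$.} First, $u_a$ is bounded. For large $\im z$ we have $|u_a|\le|y_+y_-|$, which is bounded. For bounded $\im z$ and large $|\operatorname{Re}z|$, Eq.~\eqref{cauchy} expresses $\pm2iu_a(z)$ as the solution with Cauchy data $(0,1)$ at $\bar z$, and Gronwall's inequality applies.

By Eq.~\eqref{liou}, $\nabla^2\ln|u_a|=-u_a^{-2}$ wherever $u_a\ne0$. For $\epsilon>0$, the positive function $u_*:=\epsilon|z+i\epsilon|^2+\im z+\epsilon$ satisfies the same equation. The ratio $|u_a|/u_*$ vanishes on $\Rr$ and at infinity. If its maximum exceeded one, at that point we would have $0\ge\nabla^2\ln(|u_a|/u_*)=u_*^{-2}-u_a^{-2}>0$. Hence $|u_a|\le u_*$, and we let $\epsilon\to0$.

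\textit{Step 3: comparison of two eigenvalues.} Put $w:=(r_b-r_a)/g$ and $U:=V_b-V_a=\sum_jw_j/(z-\mu_j)$. Define
\begin{equation}
I:=2\big(\partial u_a\bar\partial u_b+\bar\partial u_a\partial u_b-u_a\partial\bar\partial u_b-u_b\partial\bar\partial u_a\big),\qquad
Q:=u_a\partial u_b-u_b\partial u_a .
\end{equation}
The real function $I$ is analytic on $\mathbb C\setminus\{\mu_j\}$, is even under conjugation, and equals one on the real axis. Equation \eqref{liou} yields
\begin{equation}
\partial I=-2U\overline Q,\qquad \partial Q=Uu_au_b,\qquad 4|Q|^2=u_a^2+u_b^2-2Iu_au_b .
\end{equation}
Hence $\partial\bar\partial I=-2|U|^2u_au_b$, and wherever $I>-1$,
\begin{equation}\label{super}
\partial\bar\partial\ln(1+I)=-\frac{|U|^2(u_a+u_b)^2}{(1+I)^2}.
\end{equation}
By Step 2, we also have $|\nabla I|\le5|U|\im z$ in the upper half-plane wherever $0\le I\le2$.

Suppose that $\|w\|_1\le1/(16KL)$. For $|z|\le2KL$, join $z$ vertically to the real axis and use $|U|\im z\le\|w\|_1$. For $|z|\ge2KL$, join $z$ to the real axis along at most a quarter of the circle of radius $|z|$. There $|U|\le2KL\|w\|_1/|z|^2$, because $\sum_jw_j=0$. On either path $\int5|U|\im z\,|dz|<1$, so $I$ cannot leave $(0,2)$. Points directly above a pole are covered by continuity. Thus $0\le I\le2$ everywhere.

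By Eq.~\eqref{super}, $\ln(1+I)$ is then bounded and superharmonic on the plane minus a finite set. It is therefore constant, and $U(u_a+u_b)\equiv0$. The function $u_a+u_b$ has normal derivative $\pm2$ on the real axis, so $U\equiv0$ and $r_a=r_b$.

This proves the bound for distinct joint eigenvalues. Finally, the joint spectrum depends continuously on $g$ and is simple near $g=0$. The set of $g$ for which it is simple is open. By the bound, it is also closed in each of the half-lines $g>0$ and $g<0$. So the joint spectrum is always simple. \done

\section{Proof of Theorem 2}\label{appB}

Let $m:=\lceil\sqrt L\rceil$. The next lemma makes quantitative use of the rank-one commutator that defines Calogero-Moser pairs \cite{Wilson}.

\textbf{Lemma 3.} Let $M=A+\Lambda$, with $\Lambda$ real diagonal and $\|\Lambda\|\le L^{C}$. There is a subspace $\mathcal V$ of dimension $2m$ such that $|Mu|\ge L^{-C'm}\operatorname{dist}(u,\mathcal V)$ for all $u$. The constant $C'$ depends only on $C$, $g$ and $K$.

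\textit{Proof.} Let $\sigma$ be the $(2m+1)$-th smallest singular value of $M$. It suffices to prove $\sigma\ge L^{-C'm}$. Put $\hat\mu:=\operatorname{diag}(\mu_i)$, so that
\begin{equation}\label{comm}
[M,\hat\mu]=g(\mathrm{Id}-\mathbf 1\mathbf 1^T).
\end{equation}
There is a space of dimension $2m+1$ on which $|Mu|\le\sigma|u|$. Imposing $\mathbf 1^T\hat\mu^lu=0$ for $0\le l<m$ leaves a subspace $\mathcal W$ of dimension at least $m+1$.

For a polynomial $p(z)=\sum_{l<m}z^lu_l$ with coefficients in $\mathcal W$, define $[p]:=\sum_l\hat\mu^lu_l\in\Rr^L$. The rank-one term in Eq.~\eqref{comm} drops out, so $M$ acts almost as a derivative:
\begin{equation}\label{deriv}
M[p]=g[p']+\sum_l\hat\mu^lMu_l .
\end{equation}
These polynomials form a space of dimension at least $m(m+1)>L$. Hence some $p\ne0$ has $[p]=0$. Choose $s$ maximizing $(3mKL)^s|u_s|$, and normalize $|u_s|=1$. Then $|u_l|\le(3mKL)^{s-l}$ for all $l$, and
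\begin{equation}
\frac{|[p^{(s)}]|}{s!}=\Big|\sum_{l\ge s}\binom ls\hat\mu^{l-s}u_l\Big|\ge1-\sum_{j\ge1}3^{-j}=\frac12 .
\end{equation}
On the other hand, the coefficients of all derivatives of $p$ lie in $\mathcal W$ and have norm at most $L^{Cm}$. So Eq.~\eqref{deriv} gives $|[p^{(j+1)}]|\le L^C|[p^{(j)}]|+L^{Cm}\sigma$. Starting from $[p]=0$, we get $|[p^{(s)}]|\le L^{Cm}\sigma$. The two bounds prove the lemma. \done

We now count flat quadruples. Below, the constants $C$ do not depend on $C_1$, and $\approx$ denotes equality up to an error $L^C\eta$. Products of vectors are taken componentwise.

Let $(a_1,\dots,a_4)$ be flat, with coefficients $t$. Parts (i) and (ii) of Lemma 2 imply $|t_l|\ge L^{-C}$ for every $l$. Round $t$ to a grid of mesh $\eta$. This leaves at most $C\eta^{-4}$ possibilities, and it preserves both the lower bound and $\sum_lt_lx_{a_l}\approx0$. Two of the coefficients have the same sign. At the cost of a factor $4!$, assume that they are $t_3$ and $t_4$, so that $|t_3+t_4|\ge L^{-C}$.

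We have $\sum_lt_l\approx0$ and $\sum_lt_lr_{a_l}\approx0$. By Eq.~\eqref{quad}, also $\sum_lt_lr_{a_l}^2\approx0$. With $y_l:=r_{a_l}-r_{a_1}$ it follows that
\begin{equation}\label{two}
t_2y_2+t_3y_3+t_4y_4\approx0,\qquad t_2y_2^2+t_3y_3^2+t_4y_4^2\approx0 .
\end{equation}
Eliminating $y_4$,
\begin{equation}
t_3(t_3+t_4)y_3^2+2t_2t_3y_2y_3+t_2(t_2+t_4)y_2^2\approx0 .
\end{equation}
Equation \eqref{quad} also gives $y_3^2=Ay_3-2r_{a_1}y_3$. This removes the square of $y_3$:
\begin{equation}\label{linear}
\Big[A+\operatorname{diag}\Big(\frac{2t_2y_2}{t_3+t_4}-2r_{a_1}\Big)\Big]y_3\approx-\frac{t_2(t_2+t_4)}{t_3(t_3+t_4)}\,y_2^2 .
\end{equation}

Fix $a_1$, $a_2$ and the rounded $t$. This fixes the matrix and the right side of Eq.~\eqref{linear}. If $a_3\ne a_3'$ both occur, Lemma 3 gives $\operatorname{dist}(r_{a_3}-r_{a_3'},\mathcal V)\le L^{Cm}\eta$. Choose $C_1$ so large that this is at most $d_0/2$. By Lemma 1, the projections of the possible $r_{a_3}$ onto $\mathcal V$ are then $d_0/2$-separated. They lie in a ball of radius $C\sqrt L$ and dimension $2m$, so there are at most $L^{Cm}$ of them.

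Given $a_3$, Eq.~\eqref{two} fixes $r_{a_4}$ within $L^C\eta$, which determines $a_4$. The total is at most $CN^2\eta^{-4}L^{Cm}\le N^2L^{C_2\sqrt L}$. \done

\section{Proof of Theorem 3}\label{appC}

To treat a single spectrum we use two independent starting energies. They can be written as $E_0^\pm=z_\pm+\beta_0/\sqrt2$ with $z_\pm:=\xi\sqrt\kappa\pm h$. Here $\beta_0$ and $h$ are independent centered Gaussians of variances $1$ and $1/2$. Until Step 4 we condition on $h\neq0$.

With the standard Gaussian vector $\beta:=(\alpha,\beta_0)$, put
\begin{equation}
X_a:=\beta\cdot x_a=E_a-\beta_0/\sqrt2,\qquad T:=\rho/n,\qquad \tau:=L^2/\eta .
\end{equation}
By Eq.~\eqref{range}, $T$ eventually exceeds $L^{C\sqrt L}$ for every $C$, and hence every power of $\tau$.

By Lemma 2, each $X_a$ has density at most $C\rho/N$. A typical pair has joint density at most $C\rho^2/N^2$. Any two or three distinct $X_a$ have joint density at most $L^C$. In particular, the maximal joint densities of all atypical pairs $a\ne b$ add up to $o(\rho^2)$.

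\textbf{Lemma 4.} Let $G=G_L$ be real, with $\|G\|_1\le C$, $\|G\|_\infty=o(\rho)$ and $\int_{|x-\xi\sqrt\kappa|>L^{1/4}}|G|\to0$. Then $\rho^{-1}\sum_aG(X_a)-\int G\to0$ in mean square.

\textit{Proof.} Within $L^{1/4}$ of $\xi\sqrt\kappa$, a typical pair has marginal densities $(1+o(1))\rho/N$ and joint density $(1+o(1))\rho^2/N^2$. So the first moment of the sum is $\int G+o(1)$, and typical pairs contribute $(\int G)^2+o(1)$ to the second moment. Atypical pairs contribute $o(1)$. The diagonal contributes at most $C\|G\|_\infty/\rho$. \done

Let $\Delta\le2/T$. Call a real function $f$ \emph{admissible} if $|f|\le C$, $\|f\|_1\le C\Delta$, and its Fourier transform $\hat f$ vanishes on $[-\tau,\tau]$.

\textbf{Lemma 5.} For admissible functions, and uniformly in $\Delta$:

(i) If $|w_a|\le1$, then $\Ex[\sum_aw_af(X_a)]^2\le C\rho\|f\|_2^2+o(\rho\Delta)$, with $C$ independent of $f$.

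(ii) The sum of $|\Ex\prod_{l=1}^4f_l(X_{a_l})|$ over quadruples with at least three distinct indices is $o(\rho^2\Delta^2)$.

(iii) $\Ex[\sum_af(X_a)]^4\le C(\rho\Delta+\rho^2\Delta^2)$.

\textit{Proof.} In any term, group together the factors with equal indices. This gives $\Ex\prod_{l=1}^qG_l(X_{b_l})$, with distinct $b_l$ and $\|G_l\|_1\le C\Delta$. Suppose that $q\ge2$, that some index occurred only once, and that the $b_l$ are not a flat quadruple. Then one $\hat G_l$ vanishes on $[-\tau,\tau]$, and $|\sum_lt_lx_{b_l}|\ge\eta|t|$. By Fourier inversion,
\begin{equation}
\Big|\Ex\prod_lG_l(X_{b_l})\Big|
=\Big|\int\prod_l\hat G_l(t_l)\,e^{-|\sum_lt_lx_{b_l}|^2/2}\frac{d^qt}{(2\pi)^q}\Big|
\le C\Delta^2\int_{|t|\ge\tau}e^{-\eta^2|t|^2/2}d^qt\le\Delta^2e^{-L^2}.
\end{equation}
All such terms together are $o(\Delta^2)$. In (i), only the diagonal remains.

A flat quadruple contributes at most $L^C\Delta^3$: bound one factor by a constant and use the joint density of the other three variables. By Theorem 2, the flat quadruples contribute at most $N^2L^{C\sqrt L}\Delta^3=o(\rho^2\Delta^2)$. This proves (ii). In (iii) there remain two pairs of equal indices, which give $O(\rho^2\Delta^2)$, and four equal indices, which give $O(\rho\Delta)$. \done

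\textbf{Lemma 6.} Let $\Phi$ be real and smooth, with $\Phi,\Phi',\Phi''$ bounded. Put $\gamma_{ab}:=x_a\cdot x_b/|x_a|^2$ and
\begin{equation}
S:=\sum_a\Phi'(X_a),\qquad
\Gamma:=-\sum_{a,b}\gamma_{ab}\Phi(X_a)\Phi''(X_b),\qquad
\Xi:=\sum_a\frac{X_a\Phi(X_a)}{|x_a|^2}.
\end{equation}
Then, for all real $\theta$ and $\sigma$,
\begin{equation}
|\Ex e^{i\theta S}-e^{-\sigma^2\theta^2/2}|\le|\theta|\,\Ex|\Xi|+\theta^2\,\Ex|\Gamma-\sigma^2| .
\end{equation}

\textit{Proof.} The vector field $v(\beta):=\sum_ax_a\Phi(X_a)/|x_a|^2$ satisfies $\operatorname{div}v=S$, $\beta\cdot v=\Xi$ and $v\cdot\nabla S=-\Gamma$. For $\varphi(\theta):=\Ex e^{i\theta S}$, Gaussian integration by parts gives $\varphi'=i\Ex[\Xi e^{i\theta S}]-\theta\Ex[\Gamma e^{i\theta S}]$. Hence $|\varphi'+\sigma^2\theta\varphi|\le\Ex|\Xi|+|\theta|\Ex|\Gamma-\sigma^2|$. Multiply by $e^{\sigma^2\theta^2/2}$ and integrate. \done

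By Lemma 2, $|\gamma_{ab}|\le C$ always, and $|\gamma_{ab}|\le CL^{-1/3}$ for typical pairs.

\textit{Step 1: smooth windows.} Fix real functions $f_\pm$ with $\hat f_\pm\in C_c^\infty(\Rr\setminus\{0\})$, and let $F(x):=\sum_\pm f_\pm(T(x-z_\pm))$. We claim that $n^{-1/2}\sum_aF(X_a)$ converges to a centered Gaussian of variance $\sigma^2:=\|f_+\|_2^2+\|f_-\|_2^2$.

Apply Lemma 6 with $\Phi$ the decaying primitive of $F/\sqrt n$. The functions $f_1:=T\sqrt n\,\Phi$, $f_2:=-F'/T$ and $xf_1(x)/\sqrt L$ are admissible with $\Delta=1/T$. Lemma 5(i) gives $\Ex\Xi^2\le CL/T^2\to0$. Moreover,
\begin{equation}
\Gamma=\frac1n\sum_a(f_1f_2)(X_a)+\frac1n\sum_{a\ne b}\gamma_{ab}f_1(X_a)f_2(X_b).
\end{equation}
For the first sum, use Lemma 4 with $G=Tf_1f_2$. Here $\|G\|_\infty\le C\rho/n=o(\rho)$ and $\int G=T\int F^2\to\sigma^2$. So the first sum tends to $\sigma^2$.

In the mean square of the second sum, the terms with at least three distinct indices give $o(1)$, by Lemma 5(ii). The remaining terms involve one pair twice. Typical pairs give at most $Cn^{-2}L^{-2/3}\rho^2T^{-2}=CL^{-2/3}$, and atypical pairs give $o(1)$. Thus $\Ex|\Gamma-\sigma^2|\to0$, and the claim follows.

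\textit{Step 2: sharp windows.} Fix a real even Schwartz function $\mathsf k$ whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\mathsf k_\tau(x):=\tau\mathsf k(\tau x)$ and $\cN_\tau:=\cN*\mathsf k_\tau$. For $0\le s\le2$, define
\begin{equation}
W^\pm(s):=\frac{(\cN-\cN_\tau)(E_0^\pm+s/T)-(\cN-\cN_\tau)(E_0^\pm)}{\sqrt n}.
\end{equation}
A linear combination of values of $W^\pm$ has the form $n^{-1/2}\sum_a(\chi-\chi*\mathsf k_\tau)(X_a)$. Here $\chi(x)=\sum_\pm\chi_\pm(T(x-z_\pm))$, with step functions $\chi_\pm$ supported in $[0,2]$. The function $\chi-\chi*\mathsf k_\tau$ is admissible, and $\|\chi*\mathsf k_\tau\|_2^2\le C\tau/T^2=o(1/T)$.

By Lemma 5(i), replacing this function by $F$ causes a mean square error of at most $C\sum_\pm\|\chi_\pm-f_\pm\|_2^2+o(1)$. The allowed $f_\pm$ are dense in $L^2$. So the finite-dimensional distributions of $(W^+,W^-)$ converge to those of two independent Brownian motions.

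For tightness, Lemma 5(iii) with $\Delta=|s-s'|/T$ gives
\begin{equation}\label{four}
\Ex|W^\pm(s)-W^\pm(s')|^4\le C|s-s'|^2\qquad\text{for }|s-s'|\ge1/n .
\end{equation}
By Kolmogorov's criterion, the linear interpolations of $W^\pm$ on the grid $\mathbb Z/n$ are tight. Lemma 4 with $G(x)=\mathsf k_\tau(z_\pm-x)$ gives $\cN_\tau'(E_0^\pm)/\rho\to1$. Since $|\cN_\tau''|\le CN\tau^2$, we obtain
\begin{equation}\label{dens}
\sup_{0\le s\le2}|\cN_\tau'(E_0^\pm+s/T)/\rho-1|\to0\quad\text{in probability}.
\end{equation}
So, with probability tending to one, $\cN_\tau$ changes by at most $2$ in each grid step. As $\cN$ is monotone, $W^\pm$ then differs from its interpolation by at most the largest grid increment plus $4/\sqrt n$. Hence $(W^+,W^-)$ converges in distribution, in the uniform topology, to two independent Brownian motions.

\textit{Step 3: the polynomial fit.} We show that
\begin{equation}\label{poly}
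\Ex\sup_J|\oN{}'-\cN_\tau'|\le C\tau^2\sqrt N .
\end{equation}
By Lemma 1, $\Ex|Z(t)|^2=\sum_{a,b}e^{-t^2|r_a-r_b|^2/2}\le2N$ for $|t|\ge L^3$. Plancherel's theorem then gives $\Ex\|\cN-\cN_{L^3}\|_2^2\le CN$, and likewise for $\cN_\tau$. The difference $\cN_{L^3}-\cN_\tau$ has frequencies at most $2\tau$. Its derivative is therefore bounded by $C\tau^{3/2}$ times its $L^2$ norm.

By Bernstein's inequality, the $l$-th derivative of $\cN_{L^3}$ is at most $CN(2L^3)^l$. Let $p$ be its Taylor polynomial of degree $D\ge L^5$ at the origin. Then $p-\cN_{L^3}$ and its derivative are at most $1/L$ on $J$. The polynomial $\oN-p$ is the orthogonal projection of $\cN-p$ in $L^2(J)$, so its norm is at most $\|\cN-\cN_{L^3}\|_2+1$. By the Markov and Nikolskii inequalities, its derivative on $J$ is at most $CD^3$ times this norm. Since $D^3\le\tau^2$, Eq.~\eqref{poly} follows.

Now $\tau^2\sqrt N/T=o(\sqrt n)$. So replacing $\cN_\tau$ by $\oN$ changes $W^\pm$ by $o(1)$ in probability, uniformly over all windows contained in $J$.

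\textit{Step 4: conclusion.} We omit the label $\pm$. By Step 2, $\cN(E_0+s/T)-\cN(E_0)=ns+o(n)$ in probability, uniformly on $[0,2]$. The levels are almost surely distinct, by Lemma 1. Hence $s_j:=T(E_{(j)}-E_0)=j/n+o(1)$ uniformly for $j\le n+1$, which is (i). Next,
\begin{equation}
\frac{\delta_j}{\sqrt n}=-\frac{\tN(E_{(j+1)})-\tN(E_{(1)})}{\sqrt n}=-W(s_{j+1})+W(s_1)+o(1)=-W(j/n)+o(1),
\end{equation}
uniformly and in probability.

So the two rescaled statistics, started at $E_0^+$ and $E_0^-$, converge to independent Brownian motions. By dominated convergence this survives the average over $h$. Given $\alpha$, the two statistics are independent copies of each other. Thus, for a bounded continuous functional $\Psi$, we have $\Ex\langle\Psi\rangle\to\Ex\Psi(B)$ and $\Ex[\langle\Psi\rangle^2]\to[\Ex\Psi(B)]^2$. This proves (ii).

In the same way, $W(1)$ converges to a standard Gaussian in a typical spectrum. Its fourth moment is bounded by Eq.~\eqref{four}, whose constant does not depend on $h$. Therefore $\langle W(1)^2\mathbf 1_{|E_0|\le L/2}\rangle\to1$ in probability. Together with Step 3, this proves (iii). \done

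\section{Proof of Theorem 4}\label{appD}

Let $\phi$ be an independent uniform angle. For almost every $\alpha$, integers $q_a$ satisfy $\sum_aq_aE_a=0$ and $\sum_aq_a=0$ if and only if $\sum_aq_ax_a=0$. So, as $t_{\max}\to\infty$, the phases $(e^{i(tE_a+\phi)})_a$ converge in distribution. The limit has Fourier coefficient one if $\sum_aq_ax_a=0$, and zero otherwise. For Gaussian $\beta$, the phases $(e^{itX_a})_a$ have Fourier coefficients $e^{-t^2|\sum_aq_ax_a|^2/2}$. They therefore converge to the same limit as $t\to\infty$.

Apply Lemma 6 with $\Phi(x)=\sin(tx)/(t\sqrt N)$, and let $t\to\infty$ at fixed $L$. Then $\Ex|\Xi|\to0$, and
\begin{equation}
\Gamma-\frac12=-\frac1{2N}\sum_a\cos(2tX_a)+\frac1N\sum_{a\ne b}\gamma_{ab}\sin(tX_a)\sin(tX_b).
\end{equation}
In the limit, the first sum has mean square $O(1/N)$. In the mean square of the second sum, only terms with $\pm x_a\pm x_b\pm x_{a'}\pm x_{b'}=0$ survive. The last coordinate forces two signs of each kind. Since $a\ne b$ and $a'\ne b'$, Theorem 1 and Lemma 1 then force $\{a,b\}=\{a',b'\}$. The surviving terms add up to at most $CN^{-2}\sum_{a\ne b}\gamma_{ab}^2=O(L^{-2/3})$.

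Hence the long-time law of $\operatorname{Re}(e^{i\phi}Z)/\sqrt N$ tends, as $L\to\infty$, to a centered Gaussian of variance $1/2$. By rotational invariance, $e^{i\phi}Z/\sqrt N$ tends to a standard complex Gaussian. Its squared modulus is exponential with mean one. \done

\end{document}
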